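\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}

\begin{document}

\begin{center}
{\large\textbf{Optimal recovery of the hidden component of a discretely observed\\ Ornstein-Uhlenbeck process with fractional noise}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract}: Let $dX_t=-\theta X_tdt+dV_t$ and $dV_t=-\rho V_tdt+dB^H_t$, where $B^H$ is a fractional Brownian motion. For known parameters, a continuous record of $X$ determines the hidden process $V$. We ask how well $V$ can be recovered from $n$ observations of $X$ with step $\Delta\to0$ and horizon $n\Delta\to\infty$. We find the minimal mean square error, with its exact constant, for every $H\in(0,1)$. It is of order $n\Delta^{2H+2}$ as long as $n^{3-2H}\Delta^4\to0$, and then saturates at the order $\Delta^\gamma$, where $\gamma=1-(2H-1)^2/(3-2H)$. The values of $V$ at all observation times can be recovered uniformly if and only if $\Delta^\gamma\log n\to0$. No other placement of the observation times improves the exponent $\gamma$ for the time-averaged error. These results are proved for chains with any number of hidden layers, for which the saturation constants are explicit products of cotangents. For one hidden layer and $H>1/2$, asymptotically optimal weights are given by the law of the supremum of a stable process, and the saturation bound is attained even if $\theta\ne\rho$ are unknown, provided one knows which is larger.

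\section{Introduction}

\subsection{Context and background}

Bercu, Pro\"{\i}a and Savy \cite{BPS} studied an Ornstein-Uhlenbeck process whose noise is a second, unobserved, Ornstein-Uhlenbeck process. El Onsy, Es-Sebaiy and Viens \cite{EEV} introduced the fractional version
\begin{equation}\label{model}
dX_t=-\theta X_tdt+dV_t,\qquad dV_t=-\rho V_tdt+dB^H_t,\qquad X_0=V_0=0,
\end{equation}
with $\theta,\rho>0$, and estimated these two parameters when $H>1/2$. Estimation with a fixed time step was taken up in \cite{EV}.

Partial observation has an unusual meaning in (\ref{model}). There is only one source of noise, and
\[
V_t=X_t+\theta\Sigma_t,\qquad \Sigma_t=\int_0^tX_sds .
\]
Once $\theta$ is known, it is therefore the sampling alone which hides $V$. In \cite{EEV}, when $X$ is observed at $n$ times with step $\Delta$, the integral $\Sigma$ is replaced by a Riemann sum, whose mean square error is bounded by $C(n\Delta^{H+1})^2$. This step is responsible for the strongest sampling conditions in that paper. It leaves open whether the hidden process really is lost when the horizon is long. We ask what the best possible reconstruction of $V$ is, and for how long it remains accurate. We have not found this question in the literature. Three lines of work come close to it.

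The first is the estimation of the integral of a random process over a \emph{fixed} interval. Benhenni and Cambanis \cite{BC} showed that adjusted trapezoidal rules perform asymptotically as well as optimal weights, and Stein \cite{St} treated fractional smoothness. For a process with the regularity of $B^H$, the mean square error in that theory is of order $\Delta^{2H+1}$. We will see that on long horizons the exponent changes and the trapezoidal weights must be abandoned.

The second is the recovery of the noise which drives a continuous-time ARMA process from high-frequency data \cite{BS,FF}. It relies on invertibility, which means that the zeros of the moving average polynomial lie in the open left half-plane. In (\ref{model}) this polynomial is $z$, so that its zero is on the boundary.

The third is Kalman-Bucy filtering with fractional noises. Afterman, Chigansky, Kleptsyna and Marushkevych \cite{ACKM} found the large time and small noise asymptotics of the error for a scalar state, observed continuously with an independent noise. There is no observation noise in (\ref{model}). We prove that sampling nevertheless produces a limit problem of their type, in which the quadrature error is the state and the hidden process is the noise. For one hidden layer, the constant $1/\sin\frac{\pi}{3-2H}$ of this limit problem is the one in \cite[Theorem 2.7]{ACKM}.

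We also treat chains of $m$ hidden layers, whose output is the fractional iterated Ornstein-Uhlenbeck process studied in \cite{Ka}. The limit problem then has an $m$-dimensional state and is outside the scope of \cite{ACKM}. We compute its steady-state error in closed form. For $H=1/2$ the formula reduces to Kalyabin's \cite{Kal} for the sharp constants in Kolmogorov-type inequalities on the half-line.

\subsection{Summary of results and heuristics}

We describe the results for the model (\ref{model}). Let $t_l=l\Delta$ and $T=n\Delta$, with $\Delta\to0$ and $T\to\infty$, and let $\F_n=\sigma(X_{t_1},\dots,X_{t_n})$. With $\zeta$ the Riemann zeta function, put
\[
\eps=|\zeta(-2H)|\Delta^{2H+1},\qquad
\tau=\left(\frac{\Gamma(2H+1)\sin\pi H}{\theta^2\rho^2\eps}\right)^{1/(3-2H)}.
\]

\begin{itemize}
\item Section 2 introduces the general chain and the variational problem which gives our constants.

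\item Section 3 determines the minimal error at the last observation time (Theorem \ref{main}):
\[
\Var(V_T\mid\F_n)\sim
\begin{cases}
\theta^2\eps T&\text{if }T/\tau\to0,\\[2pt]
\theta^2\eps\tau\big/\sin\frac{\pi}{3-2H}&\text{if }T/\tau\to\infty.
\end{cases}
\]
The transition between these regimes is also identified.
\begin{itemize}
\item The product $\eps\tau$ is a constant times $\Delta^\gamma$, where
\[
\gamma=\frac{(2H+1)(2-2H)}{3-2H}=1-\frac{(2H-1)^2}{3-2H}.
\]
On short horizons a smoother noise helps. On long horizons the Brownian case is the easiest, and $\gamma\to0$ as $H\to1$.
\item Here is a heuristic. Sampling folds the high frequencies of $X$ onto the origin, so that the trapezoidal approximation of $\Sigma$ acquires an independent Brownian error of variance $\eps t$. This error can be detected because $\Sigma$ is asymptotically stationary and centered: its average over a window of length $L$ has variance of order $L^{2H-2}$. The two variances $\eps L$ and $L^{2H-2}$ balance at $L\asymp\tau$.
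\item The proof does not rely on this picture. The upper bound uses weighted trapezoidal sums. The matching lower bound uses rapidly oscillating perturbations of $X$ which vanish at every observation time and yet displace $V$.
\end{itemize}

\item Section 4 concerns the whole path. We find the exact size of the maximal error, and deduce that uniform recovery is possible if and only if $\Delta^\gamma\log n\to0$ (Theorem \ref{path}). By comparison, the bound quoted from \cite{EEV} tends to zero only if $n\Delta^{H+1}\to0$. Theorem \ref{design} shows that irregular sampling does not improve the exponent.

\item Section 5 treats the range $H>1/2$ of \cite{EEV}. We give asymptotically optimal weights explicitly, and show that estimating $(\theta,\rho)$ costs nothing to first order when $T/\tau\to\infty$ (Theorem \ref{adapt}).

\item The Appendix solves the variational problem by Wiener-Hopf factorization.
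\end{itemize}

The index $H$ is known throughout. We do not claim that equidistant times give the best constant among all designs.

\section{Preliminaries}

Fix $H\in(0,1)$, an integer $m\ge1$ and $\theta_0,\dots,\theta_m>0$, not necessarily distinct. We consider the chain
\begin{equation}\label{chain}
V^k_0=0,\qquad dV^k_t=-\theta_kV^k_tdt+dV^{k+1}_t\quad(0\le k\le m),\qquad V^{m+1}=B^H .
\end{equation}
The observed process is $X=V^0$, and $k\in\{1,\dots,m\}$ will denote the hidden layer to be recovered. The model (\ref{model}) is the case $m=k=1$, $(\theta_0,\theta_1)=(\theta,\rho)$. Limits are taken as $n\to\infty$, with $\Delta=\Delta_n\to0$ and $T=n\Delta\to\infty$. The letters $c,C$ denote positive constants independent of $n$. Set
\begin{gather*}
d=H-\tfrac12,\qquad \beta=2m-2d,\qquad \kappa=\Gamma(2H+1)\sin\pi H,\qquad
c_H=\kappa\sum_{j\ne0}|2\pi j|^{-2H-1}=|\zeta(-2H)|,\\
A(z)=\prod_{j=0}^m(z+\theta_j),\qquad b=A(0),\qquad \Theta_k=\theta_0\cdots\theta_{k-1},
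\end{gather*}
and
\begin{equation}\label{scales}
\eps=c_H\Delta^{2H+1},\qquad \tau=\Big(\frac{\kappa}{b^2\eps}\Big)^{1/\beta},\qquad \sigma_k^2=\Theta_k^2\,\eps\,\tau^{2k-1}.
\end{equation}
Note that $2m-1<\beta<2m+1$, and that $\sigma_k^2$ is a constant times $\Delta^{\gamma_k}$, where
\[
\gamma_k=\frac{(2H+1)(2m-2k+2-2H)}{2m+1-2H}>0 .
\]

\medskip\noindent\emph{Wiener integrals.}
Let $\hat f(\lambda)=\int e^{-i\lambda t}f(t)dt$ and $\|f\|_s^2=\frac1{2\pi}\int|\hat f(\lambda)|^2|\lambda|^{2s}d\lambda$, so that $\|\cdot\|_0$ is the $L^2$ norm. For $|s|<1/2$, let $\Hs^s$ be the real homogeneous Sobolev space with this norm. Its dual is $\Hs^{-s}$, the space $C_c^\infty(\R)$ is dense in it, and multiplication by a function of $C_c^\infty(\R)$ is bounded on it. If $|f|_{BV}$ denotes the total variation on $\R$, then
\begin{equation}\label{BV}
(1+|\lambda|)|\hat f(\lambda)|\le\|f\|_{L^1}+|f|_{BV}.
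\end{equation}
In particular $\Hs^s$ contains the integrable functions of bounded variation.

We take $B^H$ two-sided. The Wiener integrals $B^H(f)$, $f\in\Hs^{-d}$, form its Gaussian space, and $E B^H(f)^2=\kappa\|f\|_{-d}^2$; see \cite{PT}. We write $\|\xi\|_P=(E\xi^2)^{1/2}$. Let $\Pi$ be the orthogonal projection of the Gaussian space which multiplies $\hat f$ by $\one_{\{|\lambda|>\pi/\Delta\}}$.

\medskip\noindent\emph{Representation of the chain.}
Let $\Sigma^0=X$, $\Sigma^j_t=\int_0^t\Sigma^{j-1}_sds$ and $Y=\Sigma^m$. Iterating $V^{k+1}_t=V^k_t+\theta_k\int_0^tV^k_sds$ gives
\begin{equation}\label{Vk}
V^k=X+\sum_{j=1}^k\Theta_{kj}\Sigma^j
\end{equation}
with constants $\Theta_{kj}$ such that $\Theta_{kk}=\Theta_k$. One more iteration gives $A(\partial)Y=\dot B^H$, with $\partial=d/dt$. Hence
\[
\Sigma^j_t=\int_0^tg^{(m-j)}(t-s)dB^H_s,\qquad 0\le j\le m,
\]
where $g$ has Laplace transform $1/A$. Let $\bar Y_t=\int_{-\infty}^tg(t-s)dB^H_s$ and $\bar X=\bar Y^{(m)}$. All derivatives of $g$ decay exponentially, so $\bar Y-Y$ is smooth on $[0,\infty)$ and
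\begin{equation}\label{transient}
\|(\bar Y-Y)^{(j)}_t\|_P\le C_je^{-ct},\qquad j\ge0 .
\end{equation}
We normalize spectral densities so that the variance is $\frac1{2\pi}\int f$. Those of the stationary processes $\bar Y$ and $\bar X$ satisfy
\begin{equation}\label{spectral}
f_Y(\lambda)=\frac{\kappa|\lambda|^{-2d}}{|A(i\lambda)|^2}\le\frac{\kappa}{b^2}|\lambda|^{-2d},\qquad
f_X(\lambda)=\lambda^{2m}f_Y(\lambda)\le\kappa|\lambda|^{-2H-1}.
\end{equation}
In particular $\|X_t-X_s\|_P\le C|t-s|^H$.

Our lower bounds use the following form of the Cameron-Martin principle. Let $y\in C^{m+1}(\R)$ vanish on $(-\infty,0]$, and let $G\in\Hs^d$ coincide with $A(\partial)y$ on $(0,T)$. Let $N$ be the element of the Gaussian space such that $E[NB^H(f)]=\langle G,f\rangle$ for all $f$. Then
\begin{equation}\label{CM}
EN^2=\kappa^{-1}\|G\|_d^2,\qquad E[N\Sigma^j_t]=y^{(m-j)}(t)\quad(0\le j\le m,\ 0\le t\le T).
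\end{equation}
Indeed, by (\ref{BV}) and dominated convergence, $g^{(m-j)}(t-\cdot)\one_{[0,t]}$ is a limit of elements of $C_c^\infty(0,t)$ in both $L^1$ and $\Hs^{-d}$. So $E[N\Sigma^j_t]=\int_0^tg^{(m-j)}(t-s)A(\partial)y(s)ds=y^{(m-j)}(t)$. If $y^{(m)}$ vanishes at the observation times, then $N$ is independent of the observations. In that case every $\xi$ in the Gaussian space satisfies
\begin{equation}\label{CS}
\Var(\xi\mid\text{observations})\ge(E[N\xi])^2/EN^2 .
\end{equation}

\medskip\noindent\emph{The variational problem.}
Let $p_j(s)=\one_{\{s\ge0\}}s^{j-1}/(j-1)!$ and
\[
w_\phi=p_k+p_m*\phi .
\]
Let $I$ be $\R$ or an interval $(0,r)$ with $0<r\le\infty$. We call $\phi\in C_c^\infty(I)$ \emph{admissible} for $I$ if $w_\phi\one_I$ has bounded support. Such functions exist: take for $w_\phi$ the product of $p_k$ and a cutoff equal to $1$ near $0$. Define
\[
J_k(I)=\inf\Big\{\int_Iw_\phi^2+\|\phi\|_{-d}^2:\ \phi\text{ admissible for }I\Big\},\qquad J_k(r)=J_k((0,r)),\qquad S_k=J_k(\R).
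\]
For finite $r$ this is a filtering error. Take a Brownian motion independent of $B^H$, and let $U^j$ be its $(j-1)$-fold integral. Then $J_k(r)$ is the conditional variance of $U^k_r$ given $\int_0^tU^m_sds+\kappa^{-1/2}B^H_t$, $t\le r$.

Lemma \ref{values} in the Appendix shows that
\begin{equation}\label{constants}
J_k(\infty)=\frac{\prod_{j=1}^{k-1}\cot^2(j\pi/\beta)}{\sin((2k-1)\pi/\beta)},\qquad
S_k=\frac1{\beta\sin((2k-1)\pi/\beta)} .
\end{equation}
Lemma \ref{dual} gives the dual formula
\begin{equation}\label{dualformula}
0<J_k(I)=\sup\frac{u^{(m-k)}(0)^2}{\|u^{(m)}\|_0^2+\|v\|_d^2},
\end{equation}
where the supremum is over nonzero $u\in C_c^\infty(-\infty,\sup I)$ and $v\in\Hs^d$ with $v=u$ on $I$.

\section{Asymptotic behavior of the minimal error}

For a function $W$ of bounded variation vanishing outside $[0,T]$, define the weighted trapezoidal sum and its error by
\[
\Q(W)=\sum_{l=1}^n\frac{X_{t_{l-1}}+X_{t_l}}2\int_{t_{l-1}}^{t_l}W(s)ds,\qquad \D(W)=\Q(W)-\int_0^TW(s)X_sds .
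\]
The first lemma says that this error is essentially at most that of a white noise of intensity $\eps$, and that it comes from the high frequencies.

\begin{lemma}\label{quad}
We have
\[
\|\Pi\D(W)\|_P\le\sqrt\eps\,\|W\|_0+C\Delta^{H+1}|W|_{BV},\qquad
\|(1-\Pi)\D(W)\|_P\le C\Delta^{H+1}|W|_{BV},
\]
where $C$ does not depend on $W$.
\end{lemma}

\begin{proof}
Let $W_l$ be the mean of $W$ on $[t_{l-1},t_l]$, and let $e_l(X)=\frac\Delta2(X_{t_{l-1}}+X_{t_l})-\int_{t_{l-1}}^{t_l}X_sds$. Then
\[
\D(W)=\sum_lW_le_l(X)-\sum_l\int_{t_{l-1}}^{t_l}(W(s)-W_l)(X_s-X_{t_l})ds .
\]
By Minkowski's inequality, the second sum has norm at most $C\Delta^{H+1}|W|_{BV}$. By (\ref{transient}), $\|e_l(\bar X-X)\|_P\le C\Delta^3e^{-ct_{l-1}}$. Replacing $X$ by $\bar X$ in the first sum thus costs at most $C\Delta^2|W|_{BV}$. It remains to study $\xi=\sum_lW_le_l(\bar X)$.

The function $\tilde W(x)=\sum_lW_le^{ilx}$ satisfies
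\[
\frac1{2\pi}\int_{-\pi}^\pi|\tilde W|^2\le\frac{\|W\|_0^2}\Delta,\qquad |\tilde W(x)|\le\frac{C|W|_{BV}}{|x|}\quad(|x|\le\pi).
\]
Applied to $s\mapsto e^{i\lambda s}$, the functional $e_l$ gives $\Delta e^{i\lambda(t_l-\Delta/2)}\mu(\lambda\Delta)$, where $\mu(x)=\cos\frac x2-\frac2x\sin\frac x2$. Put $\eta(x)=\kappa\mu(x)^2|x|^{-2H-1}$. By (\ref{spectral}),
\begin{align*}
\|\Pi\xi\|_P^2&\le\frac{\Delta^{2H+2}}{2\pi}\int_{-\pi}^\pi|\tilde W(x)|^2\sum_{j\ne0}\eta(x+2\pi j)\,dx,\\
\|(1-\Pi)\xi\|_P^2&\le\frac{\Delta^{2H+2}}{2\pi}\int_{-\pi}^\pi|\tilde W(x)|^2\eta(x)\,dx .
\end{align*}
The series is an even $C^2$ function on $[-\pi,\pi]$, equal to $c_H$ at $0$. It is therefore at most $c_H+Cx^2$, which gives the first bound. The second follows from $\eta(x)\le C|x|^{3-2H}$, since $|x|^{1-2H}$ is integrable at $0$.
\end{proof}

Given a time scale $L$ and $t\in[0,T]$, we write $I_t=((t-T)/L,\,t/L)$. This is the image of $(0,T)$ under $s\mapsto(t-s)/L$.

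\begin{lemma}\label{upper}
Let $\phi\in C_c^\infty(\R)$ and $L\to\infty$. Assume that $L/\tau\to1$ or that $\phi=0$. Consider times $t\in[0,T]$ for which $\phi$ vanishes to the left of $I_t$ and $w_\phi\one_{I_t}$ is supported in a fixed bounded set. Put $W(s)=L^{k-1}(w_\phi\one_{I_t})((t-s)/L)$. Then, uniformly in these $t$,
\[
E\big(\Q(W)-\Sigma^k_t\big)^2\le\eps L^{2k-1}\Big(\int_{I_t}w_\phi^2+\|\phi\one_{I_t}\|_{-d}^2+o(1)\Big).
\]
\end{lemma}

\begin{proof}
The term $p_k$ of $w_\phi$ contributes $\Sigma^k_t$ to $\int WX$. In the other term we integrate $X=Y^{(m)}$ by parts $m$ times. The boundary terms vanish at $0$ by the initial conditions, and at $T$ by the assumption on $\phi$. Thus
\begin{equation}\label{split}
\Q(W)-\Sigma^k_t=\D(W)+R,\qquad R=L^{k-1-m}\int_0^T\phi\Big(\frac{t-s}L\Big)Y_sds .
\end{equation}
Let $a^2=\eps L^{2k-1}$. Since $|W|_{BV}\le CL^{k-1}$, Lemma \ref{quad} gives
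\[
\|\Pi\D(W)\|_P^2\le a^2\Big(\int_{I_t}w_\phi^2+o(1)\Big),\qquad \|(1-\Pi)\D(W)\|_P=o(a).
\]
If $\phi=0$ we are done. Otherwise $a^2\sim\kappa b^{-2}L^{2k-1-\beta}$ by (\ref{scales}). Let $\bar R$ be $R$ with $\bar Y$ in place of $Y$. By (\ref{transient}), $\|R-\bar R\|_P=O(L^{k-1-m})=O(aL^{-H})$. By (\ref{spectral}),
\[
\|\bar R\|_P^2\le\frac{\kappa}{b^2}L^{2k-1-\beta}\,\frac1{2\pi}\int\big|\widehat{\phi\one_{I_t}}(x)\big|^2|x|^{-2d}dx .
\]
The same bound holds for $\Pi\bar R$, with the integral restricted to $|x|>\pi L/\Delta$. By (\ref{BV}) the full integral is bounded and the restricted one tends to $0$, uniformly in $t$. So $\D(W)$ and $R$ are orthogonal up to terms of norm $o(a)$, and the result follows.
\end{proof}

We now construct the perturbations which the observations do not see.

\begin{lemma}\label{lower}
Let $u\in C_c^\infty(\R)$, $v\in\Hs^d$ and $\delta>0$. Let $L\to\infty$ with $L/\tau\to\nu\in\{0,1\}$. For each observation time $t$ such that $u=0$ on $[t/L,\infty)$ and $v=u$ on $I_t$, there is a variable $N_t$ in the Gaussian space, independent of $\F_n$, such that
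\begin{align}
E[N_tV^k_s]&=\Theta_k(-L)^{k-m}\Big(u^{(m-k)}\Big(\frac{t-s}L\Big)+o(1)\Big),\label{low1}\\
\eps L^{2m-1}EN_t^2&\le(1+\delta)\|u^{(m)}\|_0^2+\nu\|v\|_d^2+o(1)\label{low2}
\end{align}
for all observation times $s$. If $v=u$, there is also a function $\varrho$ tending to $0$ at infinity such that
\begin{equation}\label{low3}
\eps L^{2m-1}E[N_tN_s]=\varrho\Big(\frac{t-s}L\Big)+o(1)
\end{equation}
whenever both variables are defined. All remainders are uniform in $s$ and $t$.
\end{lemma}

\begin{proof}
Let $\zeta_K=\sum_{0<|j|\le K}|j|^{-2H-1}$, and fix $K$ with $\zeta_\infty/\zeta_K\le1+\delta$. Put
\[
M_0(x)=\frac{\one_{[0,1]}(x)}{\zeta_K}\sum_{0<|j|\le K}\frac{1-\cos2\pi jx}{|j|^{2H+1}},\qquad M_j=M_{j-1}*\one_{[0,1]} .
\]
The function $M_0$ is $C^1$, vanishes on $\mathbb Z$, has integral $1$, and satisfies $\hat M_0(x)=O(|x|^{-3})$. For $j\ge1$ we have $M_j'=M_{j-1}-M_{j-1}(\cdot-1)$ and $\sum_lM_j(\cdot-l)=1$. Define
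\[
u_l=u\Big(\frac{t-l\Delta}L\Big),\qquad y(s)=\sum_{l\in\mathbb Z}u_lM_m\Big(\frac s\Delta-l\Big),\qquad
G=A(\partial)y+b\,(v-u)\Big(\frac{t-\cdot}L\Big).
\]
Then $y\in C_c^{m+1}(\R)$ vanishes on $(-\infty,0]$, and $G=A(\partial)y$ on $(0,T)$. Let $N_t$ be the variable in (\ref{CM}).

With $\nabla$ the backward difference in $l$,
\[
y^{(j)}(s)=\sum_l\Delta^{-j}(\nabla^ju_l)\,M_{m-j}\Big(\frac s\Delta-l\Big),\qquad 0\le j\le m .
\]
So $y^{(m)}$ vanishes at all observation times, and $N_t$ is independent of $\F_n$. Put $h=\Delta/L$. For $j<m$ we get $y^{(j)}(s)=(-L)^{-j}\big(u^{(j)}((t-s)/L)+O(h)\big)$. Now (\ref{low1}) follows from (\ref{Vk}) and (\ref{CM}).

To compute $EN_t^2$, let $\hat u_h(x)=h\sum_lu(lh)e^{-ilhx}$. This function has period $2\pi/h$. By Poisson's formula it tends to $\hat u$ pointwise, and on $|x|\le\pi/h$ it is bounded by $C_q(1+|x|)^{-q}$ for every $q$. Since $t\in\Delta\mathbb Z$,
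\[
\hat G(\lambda)=Le^{-i\lambda t}\Big[A(i\lambda)\hat M_m(\lambda\Delta)\hat u_h(-\lambda L)+b(\hat v-\hat u)(-\lambda L)\Big].
\]
We split the integral which defines $\eps L^{2m-1}\kappa^{-1}\|G\|_d^2$ at $|\lambda|=\pi/\Delta$.

On $|\lambda|\le\pi/\Delta$, put $\lambda=x/L$. By dominated convergence, the bracket restricted to this range tends to $b\hat v(-x)$ in $L^2(|x|^{2d}dx)$. This range therefore contributes
\[
\eps\kappa^{-1}b^2L^{\beta}\big(\|v\|_d^2+o(1)\big)=(L/\tau)^\beta\big(\|v\|_d^2+o(1)\big)\longrightarrow\nu\|v\|_d^2 .
\]
On $|\lambda|>\pi/\Delta$, the term in $v-u$ gives the tail of a convergent integral and can be dropped. For the other term, put $\lambda=(hx+2\pi j)/\Delta$ with $|x|\le\pi/h$ and $j\ne0$. We have
\[
|A(i\lambda)|^2=(1+O(\Delta^2))\lambda^{2m+2},\qquad |\hat M_m(x)|=|\hat M_0(x)|\,|2\sin(x/2)/x|^m .
\]
Up to a factor $1+O(\Delta^2)$, the contribution is thus
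\[
\frac1{2\pi}\int_{|x|\le\pi/h}|\hat u_h(x)|^2\Big|\frac2h\sin\frac{hx}2\Big|^{2m}\mathsf e(hx)\,dx,\qquad
\mathsf e(x)=\frac{c_H}\kappa\sum_{j\ne0}|\hat M_0(x+2\pi j)|^2|x+2\pi j|^{2H+1}.
\]
The function $\mathsf e$ is continuous on $[-\pi,\pi]$. Moreover $\hat M_0(2\pi j)=-\zeta_K^{-1}|j|^{-2H-1}\one_{\{|j|\le K\}}$ for $j\ne0$, so that $\mathsf e(0)=\zeta_\infty/\zeta_K$. The contribution tends to $\mathsf e(0)\|u^{(m)}\|_0^2$, and (\ref{low2}) follows.

For $E[N_tN_s]$ the same integrals appear with the extra factor $e^{-i\lambda(t-s)}$. This factor equals $e^{-ix(t-s)/L}$ under both changes of variable, because $t-s\in\Delta\mathbb Z$. The remaining integrands converge in $L^1(dx)$, so (\ref{low3}) follows from the Riemann-Lebesgue lemma.
\end{proof}

The two lemmas match, and give our main result.

\begin{theorem}\label{main}
Let $H\in(0,1)$ and $1\le k\le m$, and assume that $T/\tau\to r\in[0,\infty]$. If $r=0$, then
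\[
\Var(V^k_T\mid\F_n)\sim\frac{\Theta_k^2\,\eps\,T^{2k-1}}{(2k-1)\,((k-1)!)^2}.
\]
If $r>0$, then $\Var(V^k_T\mid\F_n)\sim J_k(r)\sigma_k^2$. In particular, if $n^\beta\Delta^{2m+2}\to\infty$, then
\[
\Var(V^k_T\mid\F_n)\sim\frac{\prod_{j=1}^{k-1}\cot^2(j\pi/\beta)}{\sin((2k-1)\pi/\beta)}\;\sigma_k^2\asymp\Delta^{\gamma_k}.
\]
\end{theorem}

\begin{proof}
Take $t=T$, and suppose first that $r>0$. Let $L=T/r$ if $r<\infty$, and $L=\tau$ if $r=\infty$. Then $L/\tau\to1$, and $I_T$ either equals $(0,r)$ or eventually contains any given bounded subset of $(0,\infty)$. Applying Lemma \ref{upper} to each admissible $\phi$ gives
\[
\Var(\Sigma^k_T\mid\F_n)\le(J_k(r)+o(1))\,\eps L^{2k-1}.
\]
The same bound with $j<k$ in place of $k$ shows that the other terms of (\ref{Vk}) are negligible. This proves the upper bound.

Now let $(u,v)$ be as in (\ref{dualformula}). Lemma \ref{lower} applies for large $n$, and (\ref{CS}) gives
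\[
\liminf\frac{\Var(V^k_T\mid\F_n)}{\Theta_k^2\eps L^{2k-1}}\ge\frac{u^{(m-k)}(0)^2}{(1+\delta)\|u^{(m)}\|_0^2+\|v\|_d^2}.
\]
Let $\delta\to0$ and take the supremum over $(u,v)$.

If $r=0$, take $L=T$. Lemma \ref{upper} with $\phi=0$ gives the upper bound, with the constant $\int_0^1p_k^2$. Lemma \ref{lower} with $\nu=0$ and $v=u$ gives the lower bound, with the constant $\sup u^{(m-k)}(0)^2/\|u^{(m)}\|_0^2$ over $u\in C_c^\infty(-\infty,1)$. These constants are equal by Lemma \ref{dual}.

The last assertion follows from (\ref{constants}), since $(T/\tau)^\beta$ is a constant times $n^\beta\Delta^{2m+2}$.
\end{proof}

As an example, take the Brownian model of \cite{BPS}, that is $m=1$ and $H=1/2$. Then $\eps=\Delta^2/12$ and $J_1(r)=\inf\{\int_0^r(w^2+w'^2):w(0)=1\}=\tanh r$. The three regimes combine into
\[
\Var(V_T\mid\F_n)\sim\frac{\theta\Delta}{\rho\sqrt{12}}\,\tanh\frac{\theta\rho\,n\Delta^2}{\sqrt{12}} .
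\]

\section{Recovery of the whole path}

\subsection{$X$ is observed at equidistant times}

For $t\in[0,T]$, let
\[
\mathcal E^j_t=\Sigma^j_t-E[\Sigma^j_t\mid\F_n],\qquad Z_t=\sigma_k^{-1}\sum_{j=1}^k\Theta_{kj}\mathcal E^j_t .
\]
The process $Z$ is continuous, centered and Gaussian. At observation times, $\sigma_kZ_t=V^k_t-E[V^k_t\mid\F_n]$.

\begin{lemma}\label{Z}
For $s,t\in[0,T]$ we have $EZ_t^2\le C$ and $E(Z_t-Z_s)^2\le C|t-s|/\tau$. Moreover, for every $\delta>0$ there is $K$ such that the following bounds hold for large $n$ and $s,t\in[K\tau,T-K\tau]$:
\begin{itemize}
\item[1)] $EZ_t^2\le S_k+\delta$;
\item[2)] $EZ_t^2\ge S_k-\delta$, if $t$ is an observation time;
\item[3)] $E(Z_t-Z_s)^2\ge2(S_k-\delta)$, if $s,t$ are observation times and $|t-s|\ge K\tau$.
\end{itemize}
\end{lemma}

\begin{proof}
We take $L=\tau$ throughout. Lemma \ref{upper}, with $j$ in place of $k$ and a fixed $\phi$ admissible for $(0,\infty)$, gives $\|\mathcal E^j_t\|_P^2\le C\eps\tau^{2j-1}$ on $[0,T]$. Hence $EZ_t^2\le C$.

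It is enough to bound the increments for $0<t-s\le\tau$. We have $\|\mathcal E^1_t-\mathcal E^1_s\|_P^2\le C\eps(t-s)$. For $t-s\ge\Delta$ this is Lemma \ref{quad} with $W=\one_{[s,t]}$. For $t-s<\Delta$, estimate $\int_s^tX$ by $t-s$ times the nearest observation, with an error of norm at most $C(t-s)\Delta^H$. For $j\ge2$ the derivative of $\mathcal E^j$ is $\mathcal E^{j-1}$, so that $\|\mathcal E^j_t-\mathcal E^j_s\|_P^2\le C\eps\tau^{2j-3}(t-s)^2$. The bound on the increments of $Z$ follows.

For 1), apply Lemma \ref{upper} to a nearly optimal $\phi$ admissible for $\R$, with $K$ so large that $\phi$ is supported in $(-K,K)$. For 2), take $u=v$ nearly optimal in (\ref{dualformula}) with $I=\R$, enlarge $K$ so that $u$ is supported in $(-K,K)$, and use Lemma \ref{lower} and (\ref{CS}).

For 3), apply (\ref{CS}) with $N=N_t-N_s$ and $\xi=V^k_t-V^k_s$. By (\ref{low1}), $E[N\xi]=(2+o(1))E[N_tV^k_t]$. By (\ref{low3}), $\eps L^{2m-1}EN^2=2\varrho(0)-2\varrho((t-s)/L)+o(1)$. The term $\varrho((t-s)/L)$ is as small as we wish if $K$ is large, so the ratio in (\ref{CS}) is arbitrarily close to twice the one used for 2).
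\end{proof}

\begin{theorem}\label{path}
Let $H\in(0,1)$ and $1\le k\le m$, and let $S_k$ be given by (\ref{constants}).
\begin{itemize}
\item[(i)] If $t$ is an observation time with $\min(t,T-t)/\tau\to\infty$, then $\Var(V^k_t\mid\F_n)\sim S_k\sigma_k^2$.
\item[(ii)] If $T/\tau\to\infty$, then, in probability,
\[
\frac{\max_{l\le n}\big|V^k_{t_l}-E[V^k_{t_l}\mid\F_n]\big|}{\sigma_k\sqrt{2S_k\log(T/\tau)}}\longrightarrow1 .
\]
\item[(iii)] There exist $\F_n$-measurable variables $\hat V_{n,l}$ with $\max_{l\le n}|\hat V_{n,l}-V^k_{t_l}|\to0$ in probability if and only if $\Delta^{\gamma_k}\log n\to0$.
\end{itemize}
\end{theorem}

\begin{proof}
Part (i) is contained in Lemma \ref{Z}. For (ii) we use the inequalities of Dudley, Borell and Sudakov-Fernique \cite[Chapters 1 and 2]{AT}. Fix a small $\delta$ and the corresponding $K$.

By Dudley's bound, $E\sup_I|Z|\le C$ for every interval $I\subset[0,T]$ of length at most $\tau$. The supremum of $|Z|$ outside $[K\tau,T-K\tau]$ is thus bounded in probability. If $I\subset[K\tau,T-K\tau]$, Borell's inequality gives
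\[
P\big(\sup\nolimits_I|Z|>C+x\big)\le2e^{-x^2/(2(S_k+\delta))}.
\]
Take $x^2=2(S_k+2\delta)\log(T/\tau)$ and sum over at most $T/\tau+1$ intervals. This proves the upper bound.

For the lower bound, choose $q\asymp T/\tau$ observation times in $[K\tau,T-K\tau]$ at mutual distances at least $K\tau$. By point 3) of Lemma \ref{Z} and the Sudakov-Fernique inequality, the expected maximum of $Z$ over these times is at least that of $q$ independent $\mathcal N(0,S_k-\delta)$ variables. The latter is $(1+o(1))\sqrt{2(S_k-\delta)\log(T/\tau)}$. By Borell's inequality, the maximum differs from its mean by $O_P(1)$. This proves (ii).

The vector $(Z_{t_l})_l$ is centered Gaussian and independent of $\F_n$. By Anderson's inequality \cite{An}, translating it cannot increase the probability of a centered cube. So the variables in (iii) exist if and only if $\sigma_k\max_l|Z_{t_l}|\to0$ in probability. Now
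\[
\log n=\log(T/\tau)+O(|\log\Delta|).
\]
Along a subsequence on which $T/\tau\to\infty$, the equivalence follows from (ii). Along a subsequence on which $T/\tau$ is bounded, both conditions hold, since $\sup|Z|=O_P(1)$ and $\log n=O(|\log\Delta|)$. Every subsequence has a further subsequence of one of these two kinds.
\end{proof}

Comparing Theorems \ref{main} and \ref{path}, we see that observations from the future divide the saturated error by $\beta\prod_{j<k}\cot^2(j\pi/\beta)$. In the model (\ref{model}) this factor is $3-2H$.

\subsection{$X$ is observed at arbitrary times}

The heuristic of the Introduction attributes the error to the folding of frequencies, which suggests that irregular sampling might remove it. It does not. We measure the error on $V^k-X$, so as to leave out the error of interpolating $X$ itself. By Lemma \ref{Z}, equidistant sampling achieves $\Var(V^k_t-X_t\mid\F_n)\le C\Delta^{\gamma_k}$ for all $t\le T$.

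\begin{theorem}\label{design}
Let $\Delta=T/n$ and assume that $T\ge\tau$. There is $c>0$ such that, for large $n$ and all deterministic $s_1,\dots,s_n\in[0,T]$,
\[
\frac1T\int_0^T\Var\big(V^k_t-X_t\mid X_{s_1},\dots,X_{s_n}\big)dt\ge c\,\Delta^{\gamma_k}.
\]
\end{theorem}

\begin{proof}
The interval $[0,T]$ contains $\lfloor T/\tau\rfloor\ge T/(2\tau)$ disjoint open windows of length $\tau$. At least half of them contain at most $4\tau/\Delta$ observation times. Let $(a,a+\tau)$ be such a window. Rescale it to $(0,1)$ and cut it into $K=\lceil8\tau/\Delta\rceil$ equal open cells. At least half of the cells contain no observation time. Place a rescaled copy of a fixed smooth bump in each of these. We obtain $\psi\in C_c^\infty(0,1)$ which vanishes at the rescaled observation times and satisfies
\[
0\le\psi\le1,\qquad \int\psi\ge c,\qquad |\psi^{(j)}|\le CK^j\quad(j\le2).
\]

Among polynomials $q$ of degree at most $m$ with $\sup_{[0,1]}|q|=1$, the measure of $[0,1]\cap\{|q|\le x\}$ tends to $0$ with $x$, uniformly in $q$. Hence $\int q^2\psi\ge c\sup_{[0,1]}q^2$ for every polynomial of degree at most $m$. Let $q$ now be the monic polynomial of degree $m$ which minimizes $\int q^2\psi$. Then $c\le\int q^2\psi\le1$, the coefficients of $q$ are bounded by $C$, and $q\psi$ is orthogonal to the polynomials of degree less than $m$.

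It follows that $u=p_m*(q\psi)$ belongs to $C_c^\infty(0,1)$, with $|u^{(j)}|\le C$ for $j\le m$. Integration by parts gives
\[
\|u^{(m-k)}\|_0\ge\Big|\int u\Big|=\frac1{m!}\int q^2\psi\ge c .
\]
Also $\|u\|_d\le C$ by (\ref{BV}), and $\|u^{(m)}\|_{1+d}^2\le CK^{2H+1}$ by interpolation between $\|\cdot\|_0$ and $\|\cdot\|_2$.

Put $y(t)=u((t-a)/\tau)$ and $G=A(\partial)y$, and let $N$ be as in (\ref{CM}). It is independent of the observations. Since $|A(i\lambda)|^2\le C(1+\lambda^{2m+2})$,
\[
EN^2\le C\tau^{1-2m}\big(\tau^\beta+(K/\tau)^{2H+1}\big)\le C\tau^{1-2m}/\eps .
\]
On the other hand, for large $\tau$,
\[
\int_a^{a+\tau}\big(E[N(V^k_t-X_t)]\big)^2dt=\Big\|\sum_{j=1}^k\Theta_{kj}y^{(m-j)}\Big\|_0^2\ge c\,\tau^{1+2k-2m}.
\]
By (\ref{CS}), the integral of the conditional variance over the window is at least $c\eps\tau^{2k}$. Summing over at least $T/(4\tau)$ windows completes the proof.
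\end{proof}

\section{Recovery when $\theta$ and $\rho$ are unknown}

In this section we work in the model (\ref{model}), with $H\in(\frac12,1)$ and $T/\tau\to\infty$. Thus $\beta=3-2H\in(1,2)$, $Y=\Sigma$, and $\sigma:=\sigma_1\asymp\tau^{H-1}$.

We first identify optimal weights. Consider the symmetric stable L\'evy process with characteristic exponent $|\lambda|^\beta$, and let $\Xi$ be its supremum up to an independent exponential time of mean $1$. The formula of Baxter and Donsker \cite{BD} states that $Ee^{-z\Xi}=1/\Phi(z)$, where $\Phi$ is defined in (\ref{Phi}). Put
\[
w_*(s)=P(\Xi>s),\qquad \hat\Sigma(L)=\Q\Big(w_*\Big(\frac{T-\cdot}L\Big)\one_{[0,T]}\Big).
\]

\begin{lemma}\label{stable}
If $L$ is deterministic and $L/\tau\to1$, then $\|\hat\Sigma(L)-E[\Sigma_T\mid\F_n]\|_P=o(\sigma)$.
\end{lemma}

\begin{proof}
The function $|\Phi(i\lambda)|^{-2}=(1+|\lambda|^\beta)^{-1}$ is integrable. So $\Xi$ has a density $-\phi\in L^1\cap L^2$, and $w_*=w_\phi$ on $[0,\infty)$. The Laplace transform of $w_*$ is $(1-1/\Phi(z))/z$. By the last assertion of Lemma \ref{values},
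\[
\int_0^\infty w_*^2+\|\phi\|_{-d}^2=J_1(\infty).
\]

The proof of Lemma \ref{upper} with $t=T$ applies to this $\phi$, for the following three reasons. First, $w_*$ is bounded, monotone and absolutely continuous, so (\ref{split}) and the bounds on $\D(W)$ hold. Second, (\ref{transient}) and the Cauchy-Schwarz inequality give $\|R-\bar R\|_P\le CL^{-1/2}=o(\sigma)$. Third, $\phi\one_{I_T}\to\phi$ in $L^1\cap L^2$, hence in $\Hs^{-d}$ because $0<d<\frac12$; this gives $\|\Pi\bar R\|_P=o(\sigma)$.

Thus $E(\hat\Sigma(L)-\Sigma_T)^2\le(J_1(\infty)+o(1))\eps\tau$. Subtracting $\Var(\Sigma_T\mid\F_n)$, which is given by Theorem \ref{main}, yields the result.
\end{proof}

The law of $X$ is symmetric in $(\theta,\rho)$, whereas $V=X+\theta\Sigma$ is not. One must therefore know which parameter is the larger. We assume that $\theta>\rho$; the other case is identical. We use the moment equations of \cite{EEV}, based on
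\[
F(\theta,\rho)=(E\bar X_0^2,E\bar Y_0^2)=\frac{H\Gamma(2H)}{\rho^2-\theta^2}\big(\rho^{2-2H}-\theta^{2-2H},\ \theta^{-2H}-\rho^{-2H}\big).
\]
By (\ref{spectral}), with $x_1=\theta^2+\rho^2$ and $x_2=\theta^2\rho^2$,
\[
F=\frac\kappa{2\pi}\int\frac{(\lambda^2,1)}{\lambda^4+x_1\lambda^2+x_2}\,|\lambda|^{1-2H}d\lambda .
\]
The Jacobian matrix of the right side in $(x_1,x_2)$ is minus a nonsingular Gram matrix. It is negative definite on the convex set $(0,\infty)^2$, so this map is injective. Hence $F$ is a diffeomorphism from $\{\theta>\rho>0\}$ onto an open set.

We replace the Riemann sum of \cite{EEV} by a discounted sum. Let $\ell=\Delta^{-(2H+1)/\beta}$, which is a constant multiple of $\tau$ and does not depend on $(\theta,\rho)$. For observation times $t$, put
\[
\tilde\Sigma_t=\Q(W^t),\qquad W^t(s)=e^{-(t-s)/\ell}\one_{[0,t]}(s).
\]
With $Q_n(U)=\frac1n\sum_{l=1}^nU_{t_l}^2$, define $(\tilde\theta,\tilde\rho)=F^{-1}(Q_n(X),Q_n(\tilde\Sigma))$. If the argument is outside the range of $F$, set $(\tilde\theta,\tilde\rho)=(2,1)$.

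\begin{lemma}\label{pilot}
We have $(\tilde\theta,\tilde\rho)-(\theta,\rho)=o_P(\sigma)$.
\end{lemma}

\begin{proof}
For $H>\frac12$ the covariance kernel of $\dot B^H$ is $H(2H-1)|t-s|^{2H-2}$. Since $g$ and $g'$ decay exponentially,
\begin{equation}\label{cov}
|EX_tX_s|+|E\Sigma_t\Sigma_s|\le C(1+|t-s|)^{2H-2}.
\end{equation}
The average of the right side over all pairs of observation times is $O(T^{2H-2})=o(\sigma^2)$. So $Q_n(X)$ and $Q_n(\Sigma)$ have variances $o(\sigma^2)$. By (\ref{transient}), their means differ from the coordinates of $F(\theta,\rho)$ by $O(1/T)=o(\sigma)$. It remains to show that $Q_n(\tilde\Sigma)-Q_n(\Sigma)=o_P(\sigma)$.

Integration by parts gives
\[
U_t:=\tilde\Sigma_t-\Sigma_t=\D(W^t)-\frac1\ell\int_0^te^{-(t-s)/\ell}\Sigma_sds .
\]
By (\ref{cov}), the variance of the last term and its covariance with any $\Sigma_s$ are $O(\ell^{2H-2})=O(\sigma^2)$. By (\ref{BV}), $\|\Pi\Sigma_s\|_P\le C\Delta^H$. Together with Lemma \ref{quad} this gives, uniformly in $s$ and $t$,
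\[
\|U_t\|_P\le C\sigma,\qquad |E\Sigma_sU_t|\le C(\sigma^2+\Delta^H\sigma+\Delta^{H+1})=o(\sigma).
\]
By Wick's formula and (\ref{cov}), $E\big(\frac1n\sum_l\Sigma_{t_l}U_{t_l}\big)^2\le o(\sigma^2)+C\sigma^2T^{2H-2}=o(\sigma^2)$. Since $EQ_n(U)\le C\sigma^2$, the lemma follows.
\end{proof}

Let $\tilde\tau$ be $\tau$ computed with $(\tilde\theta,\tilde\rho)$. Define $\tilde L$ by rounding $\log\tilde\tau$ to the nearest multiple of $1/|\log\Delta|$ and exponentiating; this is Le Cam's device of discretizing a preliminary estimator. Our estimator of $V_T$ is
\[
\tilde V_T=X_T+\tilde\theta\,\hat\Sigma(\tilde L).
\]
It depends only on $H$, $\Delta$ and the observations.

\begin{theorem}\label{adapt}
Assume that $H\in(\frac12,1)$, $\theta>\rho$, $\Delta\to0$ and $n^{3-2H}\Delta^4\to\infty$. Then $\tilde V_T-E[V_T\mid\F_n]=o_P(\sigma)$, and
\[
\frac{\tilde V_T-V_T}{\sigma}\overset{law}{\longrightarrow}\mathcal N\Big(0,\ \frac1{\sin(\pi/(3-2H))}\Big).
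\]
\end{theorem}

\begin{proof}
By Lemma \ref{pilot}, $\log\tilde\tau-\log\tau=o_P(\sigma)=o_P(1/|\log\Delta|)$. With probability tending to one, $\tilde L$ is therefore one of two deterministic values, both equivalent to $\tau$. Lemma \ref{stable} applies to each of them, so that $\hat\Sigma(\tilde L)=E[\Sigma_T\mid\F_n]+o_P(\sigma)$. This variable is bounded in probability and $\tilde\theta-\theta=o_P(\sigma)$, which proves the first assertion. The second follows from Theorem \ref{main}, since $V_T-E[V_T\mid\F_n]$ is centered Gaussian.
\end{proof}

\renewcommand{\theequation}{A-\arabic{equation}}
\setcounter{equation}{0}

\section{Appendix}

We return to general $H$, $m$ and $k$, and prove (\ref{constants}) and (\ref{dualformula}). Let $\omega=\pi/\beta$. For $\re z>0$, put
\begin{equation}\label{Phi}
\Phi(z)=\exp\Big(\frac1\pi\int_0^\infty\frac{z\log(1+x^\beta)}{z^2+x^2}dx\Big).
\end{equation}
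Then $\log|\Phi|$ is the Poisson integral of $\frac12\log(1+|\lambda|^\beta)$. So $\Phi$ is an outer function in the right half-plane, with
\[
|\Phi(i\lambda)|^2=1+|\lambda|^\beta,\qquad \Phi(\bar z)=\overline{\Phi(z)},\qquad |\Phi(z)|\asymp|1+z|^{\beta/2}.
\]
When $H=\frac12$ it is the Butterworth polynomial of degree $m$. The next lemma extends the classical recursion for the coefficients of that polynomial.

\begin{lemma}\label{taylor}
The function $\Phi$ extends continuously to $\re z\ge0$. As $z\to0$ in this half-plane,
\[
\Phi(z)^{\pm1}=\sum_{j=0}^{2m-1}a_j(\pm z)^j+o(|z|^{2m-1}),
\]
where $a_0=1$ and $a_j\sin j\omega=a_{j-1}\cos(j-1)\omega$ for $1\le j\le2m-1$.
\end{lemma}

\begin{proof}
By symmetry we may assume that $0\le\arg z\le\pi/2$. Rotate the path of integration in (\ref{Phi}) to the ray $\arg x=\omega/4$. On this ray $|z^2+x^2|\ge c(|z|^2+|x|^2)$ and $|\log(1+x^\beta)|\le C|x|^\beta$. This gives continuity up to the imaginary axis, away from $0$. Now insert
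\[
\frac z{z^2+x^2}=\sum_{l=0}^{m-1}\frac{(-1)^lz^{2l+1}}{x^{2l+2}}+\frac{(-1)^mz^{2m+1}}{x^{2m}(z^2+x^2)} .
\]
The last term contributes $O(|z|^\beta)$, because $|\beta-2m|<1$. For $0<j<\beta$ we have $\int_0^\infty x^{-j-1}\log(1+x^\beta)dx=\pi/(j\sin j\omega)$ along either ray. Therefore
\[
\log\Phi(z)=\Lambda(z)+O(|z|^\beta),\qquad \Lambda(z)=\sum_{l=0}^{m-1}\frac{(-1)^lz^{2l+1}}{(2l+1)\sin(2l+1)\omega}.
\]
Since $\Lambda$ is odd and $\beta>2m-1$, both expansions hold with $e^{\Lambda(z)}=\sum_ja_jz^j$.

Modulo $z^{2m}$ we have $\Lambda(e^{i\omega}z)-\Lambda(e^{-i\omega}z)=2i\arctan z=\log\frac{1+iz}{1-iz}$, and so
\[
(1-iz)e^{\Lambda(e^{i\omega}z)}=(1+iz)e^{\Lambda(e^{-i\omega}z)} .
\]
Comparing the coefficients of $z^j$ gives the recursion.
\end{proof}

\begin{lemma}\label{values}
The formulas (\ref{constants}) hold. Moreover, let $q(z)=\sum_{j<k}a_jz^j$ and
\[
\mathcal C(f)=\frac1{2\pi}\int\Big(|f(z)|^2+|\lambda|^\beta|f(z)-z^{-k}|^2\Big)d\lambda,\qquad z=i\lambda .
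\]
Then $\mathcal C(f)=J_k(\infty)$ for $f=z^{-k}(1-q/\Phi)$.
\end{lemma}

\begin{proof}
Let $\phi$ be admissible for $I=\R$ or $I=(0,\infty)$, and let $f=\Lap w_\phi$ be the two-sided Laplace transform of $w_\phi$. Then $\Lap\phi=z^m(f-z^{-k})$, so that $\int_Iw_\phi^2+\|\phi\|_{-d}^2=\mathcal C(f)$. Completing the square gives, for any $f$,
\begin{equation}\label{square}
\mathcal C(f)=S+\frac1{2\pi}\int\Big|\Phi(z)\big(f(z)-z^{-k}\big)+\frac{z^{-k}}{\Phi(-z)}\Big|^2d\lambda,
\end{equation}
where
\[
S=\frac1{2\pi}\int\frac{|\lambda|^{\beta-2k}}{1+|\lambda|^\beta}d\lambda=\frac1{\beta\sin(2k-1)\omega}.
\]
We may add to $w_\phi$ any $\psi\in C_c^\infty(I)$. This adds $\Phi\Lap\psi$ to the function inside the modulus. All these functions take conjugate values at $\pm\lambda$, and density below is meant among such functions. For $I=\R$, the functions $\Phi\Lap\psi$ are dense in $L^2$, because $|\Phi|$ is positive and of polynomial growth. Hence $S_k=S$.

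For $I=(0,\infty)$, write the function inside the modulus as $f_++f_-$, with
\[
f_+(z)=\Phi(z)\big(f(z)-z^{-k}\big)+z^{-k}q(z),\qquad f_-(z)=z^{-k}\Big(\frac1{\Phi(-z)}-q(z)\Big).
\]
These functions are analytic in the right and left half-planes respectively. They are bounded near $0$ by Lemma \ref{taylor}, and are $O(1/|z|)$ at infinity. So they belong to the Hardy spaces $H^2$ of the two half-planes, and are orthogonal. Next,
\[
\Phi\Lap\psi=\frac{\Phi}{(1+z)^{m+1}}\,\Lap\big((1+\partial)^{m+1}\psi\big).
\]
The functions $(1+\partial)^{m+1}\psi$ are dense in $L^2(0,\infty)$, since $(1-\partial)^{m+1}$ has no nonzero null function in that space. The first factor is bounded and outer. By Beurling's theorem, multiplication by such a function has dense range in $H^2$. Hence $f_+$ can be made arbitrarily small, and
\[
J_k(\infty)=S+\frac1{2\pi}\int|f_-(i\lambda)|^2d\lambda .
\]
The choice $f=z^{-k}(1-q/\Phi)$ gives $f_+=0$ in (\ref{square}), which proves the last assertion of the lemma.

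It remains to evaluate $J_k(\infty)$. Expanding $|f_-|^2$ and adding the integrand of $S$, we find
\[
J_k(\infty)=\lim_{\delta\to0}\frac1{2\pi}\int_{|\lambda|>\delta}\Psi(i\lambda)d\lambda,\qquad
\Psi(z)=\frac{1+q(z)q(-z)-2q(z)/\Phi(z)}{(-z^2)^k}.
\]
The function $\Psi$ is analytic in the right half-plane and is $O(|z|^{-2})$ at infinity. By Lemma \ref{taylor}, $\Psi(z)=\sum_{j=1}^{2k}c_jz^{-j}+o(1/|z|)$ at $0$. By Cauchy's theorem, $i\int_{|\lambda|>\delta}\Psi(i\lambda)d\lambda$ is minus the integral of $\Psi$ along the right half-circle from $-i\delta$ to $i\delta$. On this arc the term $c_1/z$ gives $i\pi c_1$, and the other odd powers give $0$. The even powers give distinct negative powers of $\delta$, so their coefficients vanish, because the limit is finite. Since $1+q(z)q(-z)$ is even, we obtain
\[
J_k(\infty)=-\frac{c_1}2=\sum_{j=0}^{k-1}(-1)^{k-1-j}a_ja_{2k-1-j}.
\]
Put $\alpha_0=0$ and $\alpha_{j+1}=a_j\cos j\omega$. By Lemma \ref{taylor}, $\alpha_j=a_j\sin j\omega$ for $0\le j\le2m-1$. The addition formula for the sine gives
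\[
a_ja_{2k-1-j}\sin(2k-1)\omega=\alpha_j\alpha_{2k-j}+\alpha_{j+1}\alpha_{2k-j-1}.
\]
The alternating sum telescopes, and $J_k(\infty)\sin(2k-1)\omega=\alpha_k^2$. Finally $\alpha_1=1$ and $\alpha_{j+1}=\alpha_j\cot j\omega$ for $j\ge1$.
\end{proof}

\begin{lemma}\label{dual}
Formula (\ref{dualformula}) holds. In addition, the supremum of $u^{(m-k)}(0)^2/\|u^{(m)}\|_0^2$ over nonzero $u\in C_c^\infty(-\infty,1)$ equals $\int_0^1p_k^2$.
\end{lemma}

\begin{proof}
For admissible $\phi$ and $(u,v)$ as in (\ref{dualformula}), integration by parts gives
\[
(-1)^ku^{(m-k)}(0)=\int_Iw_\phi u^{(m)}-(-1)^m\langle v,\phi\rangle .
\]
By the Cauchy-Schwarz inequality, the supremum in (\ref{dualformula}) is at most $J:=J_k(I)$. In particular $J>0$. For $I=\R$ we have $v=u$. By Fourier inversion and density, the supremum is then $\frac1{2\pi}\int\lambda^{2m-2k}(\lambda^{2m}+|\lambda|^{2d})^{-1}d\lambda=S_k$.

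Now let $I=(0,r)$. The pairs $(w_\phi,\phi)$ with $\phi$ admissible form an affine subspace of $L^2(I)\times\Hs^{-d}$. Let $(w_0,\phi_0)$ be the point of least norm in its closure. Define $v_0\in\Hs^d$ by $\hat v_0=-|\lambda|^{-2d}\hat\phi_0$. Then, for all admissible $\phi$,
\[
\int_Iw_0^2+\|v_0\|_d^2=J=\int_Iw_0w_\phi-\langle v_0,\phi\rangle .
\]
Replacing $\phi$ by $\phi+\psi^{(m)}$, with $\psi\in C_c^\infty(I)$, shows that $v_0^{(m)}=(-1)^mw_0$ on $I$. We may therefore integrate by parts:
\[
J=\sum_{j=0}^{m-1}(-1)^{m+j}\Big[v_0^{(m-1-j)}w_\phi^{(j)}\Big]_{0+}^{r-}.
\]
If $r<\infty$, the values $w_\phi^{(j)}(r-)$ are arbitrary, so $v_0^{(j)}(r-)=0$ for $j<m$. If $r=\infty$, there are no terms at $r$. In both cases $|v_0^{(m-k)}(0+)|=J$, and thus
\begin{equation}\label{ratio}
\frac{v_0^{(m-k)}(0+)^2}{\int_I(v_0^{(m)})^2+\|v_0\|_d^2}=J .
\end{equation}
It remains to regularize $v_0$. Fix $\chi\in C_c^\infty(-2,2)$ equal to $1$ on $[-1,1]$, and let $\chi_K=\chi(\cdot/K)$.

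Suppose first that $r=\infty$. By scaling, the norm of multiplication by $\chi_K$ on $\Hs^d$ does not depend on $K$. By density, $\chi_Kv_0\to v_0$ in $\Hs^d$ as $K\to\infty$. We also have
\[
\sum_{j\le m}\|f^{(j)}\|_{L^2(1,2)}\le C\big(\|f^{(m)}\|_{L^2(1,2)}+\|f\|_d\big).
\]
Indeed, the first term on the right controls $f$ up to a polynomial of degree less than $m$, and that polynomial is controlled by pairing $f$ with $m$ test functions. Apply this to $f=K^{1/2-m}v_0(K\cdot)$, for which $\|f\|_d=K^{d-m}\|v_0\|_d$. We get $K^{j-m}\|v_0^{(j)}\|_{L^2(K,2K)}\to0$ for $j\le m$. Hence $(\chi_Kv_0)^{(m)}\to v_0^{(m)}$ in $L^2(I)$.

At an arbitrarily small cost in (\ref{ratio}), we may therefore assume in all cases that there is a finite $r'\le r$ such that $v_0$ vanishes on $(r',r)$ and $v_0^{(j)}(r'-)=0$ for $j<m$. Let $u_0$ equal $v_0$ on $(0,r')$, zero on $[r',\infty)$, and the Taylor polynomial of $v_0$ at $0+$ of degree $m-1$ on $(-\infty,0]$. Approximate $u_0^{(m)}$ in $L^2$ by a function of $C_c^\infty(0,r')$, and integrate this function $m$ times from the right. We obtain a smooth $u_1$ which is close to $u_0$ in the Sobolev norm of order $m$ on bounded intervals. Set
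\[
v=v_0+\chi_{r'}(u_1-u_0),\qquad u=\chi_Ku_1\quad(K>r').
\]
Then $u\in C_c^\infty(-\infty,r)$, $v=u$ on $I$, and $v$ is close to $v_0$ in $\Hs^d$. On $(-\infty,0]$ the function $u_1$ is a polynomial of degree less than $m$, so $\int_{-\infty}^0(u^{(m)})^2=O(1/K)$. The ratio in (\ref{dualformula}) can thus be made arbitrarily close to $J$.

For the last assertion, $|u^{(m-k)}(0)|=|\int_0^1p_ku^{(m)}|$ gives one inequality. For the other, carry out the same construction of $u$ with $u_1^{(m)}$ close to $p_k$ in $L^2(0,1)$.
\end{proof}

\end{document}
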